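# POLYNOMIAL-TIME BOUNDED COMPONENT ANALYSIS UNDER DEPENDENT INTERFERENCE: LIST EXTRACTION OF AN EQUALIZABLE SOURCE WITH A REGULAR CONDITIONAL DENSITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The guarantees of Bounded Component Analysis describe the optimizers of nonconvex criteria under a joint model for all sources. This article gives a polynomial-time algorithm that needs a model for one source only. The density of this source, given the interference and the past, must be bounded above and below and have a known modulus of continuity at one end of its range. Some bounded linear receiver must recover the source with peak residual $\nu$, below a small constant. The interference is bounded and otherwise arbitrary. From one record, the algorithm returns a list of filters, one of which has error $O(\nu)$. If every source sample satisfies the density condition given all the others, and the channel is noiseless and FIR equalizable, we obtain a complete convolutive separator. Its cost does not depend on the conditioning of the channel or of the source covariance. The degree of the polynomials depends on the density bounds and the modulus. Finite-alphabet targets are not covered.

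***Index Terms***— Convolutive Blind Source Separation, Bounded Component Analysis, Dependent Component Analysis, Blind Source Extraction, Score Matching.

## 1. INTRODUCTION

Bounded Component Analysis (BCA) separates sources through the shape of their joint support, so it does not require independence [1, 2]. Inan and Erdogan [3] carried this program to convolutive mixtures of sources that are dependent in space and time. They showed that the global maxima of a volume criterion are perfect separators, and tested a gradient iteration numerically. Their proof uses the exact ranges of the separator outputs. These are attained at the corners of a box, and a record that visits every corner has exponential length. The question left open is whether dependent sources can be separated with a moderate amount of data and computation.

Later work introduced further convolutive criteria [4], allowed nonstationary sources [5], classified the stationary points of instantaneous criteria [6], and considered noisy underdetermined mixtures [7]. In the instantaneous case, corner visits were replaced by a scattering condition [8, 9], which again guarantees the global optimum of a nonconvex program. Identifiability is also known under pairwise mean independence [10] and from several domains [11]. The polynomial-time results that we know use additional structure: independent coordinates [12], independent subspaces [13], a truncated parametric family [14], or sparse sources with restricted moments [15].

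We prove two results for sources whose conditional density is bounded above and below and continuous at one endpoint, with fixed bounds and a fixed modulus.

- **Extraction (Theorem 1).** If a bounded linear receiver recovers such a source with small peak residual $\nu$, a blind polynomial-time algorithm lists a receiver with error $O(\nu)$. The remaining bounded signals need no model. They may be discrete, degenerate, nonstationary, more numerous than the sensors, and dependent on the target. Neither the admissible $\nu$ nor the error constant depends on the dimension.
- **Separation (Theorem 2).** If every source sample satisfies the condition given all the others, the noiseless FIR equalizable problem of [3] is solved with polynomial record length and time. We assume no stationarity, no decay of dependence, and no bound on the source spectrum.

To our knowledge, both results are new even for instantaneous mixtures.

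The method rests on a boundary effect. Near the edge of the target's range, the Jacobian of a polynomial score estimate is almost of rank one on a computable subspace. A product of $O(\log d)$ randomly sampled Jacobians, where $d$ is the window dimension, then reveals the edge with inverse polynomial probability.

Several tools are borrowed. The estimate is a regularized form of score matching [16], and related identities underlie non-Gaussian component analysis [17]. Amplifying a lucky random choice is familiar from tensor decomposition [15]. The refinement step combines convex peak criteria [18] with reweighting [19]. The weighted energy estimate is of the classical Caccioppoli type.

Section 2 describes the setup. Section 3 states and proves the extraction theorem. Section 4 assembles the algorithm and constructs the convolutive separator. Section 5 gives examples and limitations.

## 2. CONVOLUTIVE BCA SETUP

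We use the following setup.

- The record is cut into $N$ windows. The mixture samples in window $n$, together with a constant $1$, form a vector $y_n\in\mathbb R^d$. A filter is a vector $v$, with output $v^Ty_n$.

- The target source has an unknown range, which we normalize to $[-1,1]$. Let $s_n$ be its sample at a fixed position relative to window $n$. Then
$$y_n=a\,s_n+x_n, \tag{1}$$
where $a$ is an unknown channel vector. The interference $x_n$ contains the other samples of the target, all other sources, and noise. We call $a^Tv$ the *gain* of $v$.

- Fix $\lambda\in(0,1/2]$ and a bounded nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\to0$. A density $\rho$ on $[-1,1]$ is *regular* if
$$\lambda\le\rho(s)\le1/\lambda,\qquad |\rho(s)-\rho(1)|\le\omega(1-s). \tag{2}$$

- We make two assumptions.

  – (**A1**) Given $x_n$ and $(s_j,x_j)_{j<n}$, the sample $s_n$ has a regular density.

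  – (**A2**) We have $\|y_n\|\le R$, where $R\ge1$. There is an unknown filter $w$ with $\|w\|\le R$, $a^Tw=1$ and $|w^Tx_n|\le\nu$ for all $n$.

The lower bound in (A1) is a quantitative domain separability between the target and everything else. Within (2), the density may depend on the conditioning variables in any way.

We write $\hat E$ for the average over the $N$ windows and $\partial_u$ for the derivative along $u$. Costs count real arithmetic operations, with symmetric eigendecomposition as a polynomial-time primitive.

## 3. AN EDGE-BASED BCA APPROACH

**Theorem 1:** For each $\lambda,\omega$ there are constants $C,\nu_0>0$ and a randomized algorithm with the following property. Let $0<\nu\le\nu_0$, $0<\delta<1$ and $N=\lceil(dR/\nu)^C\log(2/\delta)\rceil$. Given $R,\nu,\delta$ and $y_1,\dots,y_N$, the algorithm outputs a list of filters in time polynomial in $N$. Under (A1) and (A2), with probability at least $1-\delta$:

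(a) Some listed $v$ satisfies $\hat E(v^Ty-s)^2\le(C\nu)^2$.

(b) Every listed $v$ either satisfies this bound up to sign, or has $|a^Tv|\le C\nu$.

If the target is exactly equalizable, $\nu$ can be any desired accuracy.

**Proof:** Put $S=dR/\nu$. Let $\phi_j$ be the polynomial proportional to $(3+s)^j$ with integral $1$ on $[-1,1]$. For $1\le j\le j'$, direct integration gives, on this interval,
$$\phi_j\le j,\qquad \tfrac j4\phi_j\le\phi_j'\le\tfrac j2\phi_j,\qquad \phi_{j'}\le\tfrac{2j'}{j}\phi_j. \tag{3}$$

Within the proof, $C$ and $c$ denote positive constants depending only on $\lambda$. The parameters are fixed in this order:

1. $A=\lceil(6/\lambda)^4\rceil$, $\theta=e^{-2/\lambda}$, and a small $\epsilon$ depending on $\lambda$.
2. An integer $j_0$ with $\int\phi_j(s)\,\omega(1-s)^2ds\le\epsilon^2$ for all $j\ge j_0$, and $\tau=(\epsilon/j_0)^2$.
3. Scales $k_1<\dots<k_Q$, chosen in Lemma 1. They are multiples of $A$ and exceed $\max(Aj_0,\epsilon^{-2})$.
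4. A small $\nu_0$.
5. A sufficiently high inverse power $\sigma$ of $S$, and then a much higher inverse power $\kappa$.

Constants $C_*$ may depend on items 1–3. We write $o(1)$ for terms that tend to zero with $\nu_0$, uniformly in the dimension and the data.

### 3.1. A reference distribution

Let $\mu_n$ be the conditional law of $(s_n,x_n)$ given the earlier pairs, and let $E$ denote integration against $\mu=N^{-1}\sum_n\mu_n$. Under $\mu$, the conditional density $\rho(s|x)$ is a convex combination of regular densities, so it is regular.

For a fixed bounded test function $G$, the difference $\hat EG-EG$ is an average of martingale differences. We need two kinds of tests:

- monomials in $(s,x)$ of degree at most $C_*$;
- the function $(v^Ty)^2$ and the integrands in (14), (15) and (18), for all filters of norm at most $6R$.

These tests are bounded by $S^{C_*}$ and are $S^{C_*}$-Lipschitz in at most $2d$ parameters. By Azuma's inequality and a union bound over a net, with probability at least $1-\delta/2$ they all satisfy $|\hat EG-EG|\le\kappa$. We fix such a record.

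Let $\Sigma=\hat Eyy^T+R^{-2}I$. Multiply $y,a,x$ by $\Sigma^{-1/2}$ and all filters by $\Sigma^{1/2}$, keeping the same names. Then $\|w\|\le2$, $\|y\|\le R^2$ and $\hat E(v^Ty)^2\le\|v\|^2$. The conditional variance of $s$ is at least $2\lambda/3$, so
$$(a^Tv)^2\le C\big(\hat E(v^Ty)^2+\kappa\|v\|^2\big),\qquad\text{and hence}\qquad\|a\|\le C. \tag{4}$$

To remove the residual, put $x^0=x-(w^Tx)a$ and define
$$E_0g=E_x\int_{-1}^1 g(as+x^0)\,\rho(s|x)\,ds .$$
Under $E_0$ we have $w^Ty=s$. We regard $\phi_j$ as the polynomial $\phi_j(w^Ty)$, so that $\|\nabla\phi_j\|\le j\phi_j$ on the support of $E_0$.

Let $[g]$ be the Euclidean norm of the coefficients of a polynomial $g$. If $g$ has degree at most $C_*$, then
$$|\hat Eg-E_0g|\le C_*\nu\,E_0|g|+S^{C_*}\kappa\,[g]. \tag{5}$$
The second term bounds $|\hat Eg-Eg|$. For the first, note that $as+x=a(s+w^Tx)+x^0$. By equivalence of norms, shifting a univariate polynomial $P$ of bounded degree by at most $\nu$ changes it on $[-1,1]$ by at most $C_*\nu\int_{-1}^1|P|$. Now use $\rho\ge\lambda$.

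### 3.2. Polynomial scores and the smooth subspace

Fix a scale $k$. For $u\in\mathbb R^d$ and $l=1,\dots,k^4+1$, let $f_{l,u}$ attain
$$J_l(u)=\max_{\deg f\le lk}\ \Big\{2\hat E\,\partial_uf-\hat E\big[k^2f^2+\|\nabla f\|^2\big]-\sigma^l[f]^2\Big\}. \tag{6}$$
The maximizer is linear in $u$. The value $J_l$ is a quadratic form that increases with $l$, and $0\le J_l(u)\le\|u\|^2$. Define
$$J=J_{k^4+1},\qquad f_u=k^{-4}\sum_{l=1}^{k^4}f_{l,u}.$$
Let $\Pi$ be the orthogonal projection onto the eigenvectors of $J$ with eigenvalues at most $\tau$.

For the analysis, put
$$\langle f,h\rangle=E_0\big[k^2fh+\nabla f^T\nabla h\big],\qquad\|f\|_H^2=\langle f,f\rangle .$$
Let $\|u\|\le C$. At the maximizer, the two penalties in (6) sum to $J_l(u)$, so $[f_{l,u}]\le C\sigma^{-l/2}$. Evaluating the objective of level $l+1$ at $f_{l,u}$ shows that the empirical squared norm of $f_{l+1,u}-f_{l,u}$ is at most $J_{l+1}(u)-J_l(u)$. By (5),
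$$\|f_{l,u}\|_H^2\le J(u)+o(1),\qquad\sum_l\|f_{l+1,u}-f_{l,u}\|_H^2\le C. \tag{7}$$
The optimality condition of (6), together with (5), gives
$$\langle f_{l,u},h\rangle=E_0\partial_uh+o(1) \tag{8}$$
whenever $\deg h\le lk$, $\|h\|_H\le C_*$ and $[h]\le S^{C_*}\sigma^{-(l-1)/2}$. Indeed, the coefficient penalty then contributes at most $S^{C_*}\sqrt\sigma$.

**Lemma 1:** The scales can be fixed in advance so that at least one of them has $J(a)\le\tau\epsilon^2$.

**Proof:** Put $D_0=0$ and $D_i=k_i(k_i^4+1)$. Expand $\rho(\cdot|x)$ in orthonormal Legendre polynomials. Since $\int\rho^2\le1/\lambda$, there is an $i\le Q$ for which the coefficients of degrees in $(D_{i-1},D_i]$ have total mean square at most $1/(\lambda Q)$. Take $k=k_i$, and let $\rho_*$ be the part of $\rho$ of degree at most $D_{i-1}$. For $\deg f\le D_i$, orthogonality gives
$$\Big|E_0\partial_af-E_x\int\rho_*\,\partial_af\,ds\Big|\le CQ^{-1/2}\|f\|_H .$$

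Integrate the second term by parts. Both $\rho_*$ and $\rho_*'$ are bounded in terms of $\lambda$ and $D_{i-1}$. For $P(s)=f(as+x^0)$, averaging over an end interval of length $1/k$ gives
$$|P(\pm1)|\le k^{-1/2}\big(k\|P\|_{L^2}+\|P'\|_{L^2}\big).$$
The second term is therefore at most $C(\lambda,D_{i-1})\,k_i^{-1/2}\|f\|_H$ in absolute value. Choose each $k_i$ so large that this is at most $Q^{-1/2}\|f\|_H$.

For the top-level maximizer $f$ we obtain
$$J(a)\le CQ^{-1/2}\|f\|_H-\|f\|_H^2+o(1)\le C/Q+o(1).$$
A large $Q$ proves the lemma. ∎

We now work at this scale. Put $b=\Pi w$. Since $\tau\|a-\Pi a\|^2\le J(a)$,
$$\|a-\Pi a\|\le\epsilon,\qquad a^Tb\ge1-2\epsilon,\qquad c\le\|b\|\le2. \tag{9}$$

### 3.3. The Jacobian near the edge

Let $\phi=\phi_{k/A}$, a weight concentrated near $s=1$. For a unit vector $e$ in the range of $\Pi$, its *tangential part* is $u=e-(w^Te)a$. It satisfies $w^Tu=0$, $\|u\|\le C$ and $J(u)\le9\tau$.

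**Lemma 2:** For every such tangential part $u$,
$$\begin{aligned}
E_0[\phi\|\nabla f_u\|^2]&\le C\epsilon^2, &\qquad |E_0[\phi\,\partial_uf_a]|&\le C\epsilon,\\
E_0[\phi\|\nabla f_a\|^2]&\le C, &\qquad E_0[\phi\,\partial_af_a]&\ge c .
\end{aligned} \tag{10}$$

**Proof:** Write $\|f\|_\phi^2=E_0[\phi\,(k^2f^2+\|\nabla f\|^2)]$.

*Tangential derivatives.* Let $f$ be $f_{l,u}$ or $f_{l,a}$, with $l\le k^4$. We claim that
$$|E_0[\phi\,\partial_uf]|\le C\epsilon\|f\|_\phi+o(1). \tag{11}$$
Average $f$ across the edge layer:
$$\bar f(y)=\int_{-1}^1\phi(t)\,f\big(y+(t-w^Ty)a\big)\,dt .$$
This polynomial is constant along $a$. Its gradient is $I-wa^T$ times the same average of $\nabla f$. Thus $\partial_u\bar f$ is the average of $\partial_uf$. Jensen's inequality and $\rho\ge\lambda$ give $\|\bar f\|_H\le C\|f\|_\phi$.

By (2), the choice of $j_0$, and the Cauchy–Schwarz inequality, both
$$E_0[\phi\,\partial_uf]\qquad\text{and}\qquad E_0[\phi_{j_0}\partial_u\bar f]$$
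are within $C\epsilon\|f\|_\phi$ of $E_x[\rho(1|x)\,\partial_u\bar f(x^0)]$. Because $w^Tu=0$, the second equals $E_0\partial_u(\phi_{j_0}\bar f)$. By (7), and (8) at the top level, its absolute value is at most
$$3\sqrt\tau\,\|\phi_{j_0}\bar f\|_H+o(1)\le C\sqrt\tau\,j_0\|f\|_\phi+o(1).$$
Since $\sqrt\tau\,j_0=\epsilon$, this proves (11).

*Local energy.* Let $z$ be $u$ or $a$, and let $f=f_{l,z}$. Apply (8) at level $l+1$ with $h=\phi f$. This gives
$$\langle f,\phi f\rangle=E_0\partial_z(\phi f)+r_l,\qquad|r_l|\le Ck\,\|f_{l+1,z}-f_{l,z}\|_H+o(1).$$
By (7), the average of $|r_l|$ over $l\le k^4$ is at most $C/k\le C\epsilon^2$.

From $\|\nabla\phi\|\le k\phi$ we get $\langle f,\phi f\rangle\ge\frac12\|f\|_\phi^2$. Also,
$$|E_0[\phi'f]|\le\frac kA\,E_0[\phi|f|]\le\frac{\|f\|_\phi}{A\sqrt\lambda}.$$
Therefore
$$\tfrac12\|f\|_\phi^2\le E_0[\phi\,\partial_zf]+\frac{|w^Tz|}{A\sqrt\lambda}\|f\|_\phi+|r_l|. \tag{12}$$

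For $z=u$, (11) and (12) bound the average of $\|f_{l,u}\|_\phi^2$ by $C\epsilon^2$. For $z=a$, the right side of (12) is at most $C\|f\|_\phi+|r_l|$, so the average of $\|f_{l,a}\|_\phi^2$ is at most $C$. Convexity and (11) now give the first three estimates in (10).

*The edge is visible.* Let $f=f_{l,a}$ and apply (8) with $h=\phi_k$. Using (3),
$$\frac{k\lambda}4-o(1)\le\langle f,\phi_k\rangle\le\sqrt2\,k\,\|f\|_\phi\big(E_0[\phi_k^2/\phi]\big)^{1/2}\le2k\sqrt{A/\lambda}\;\|f\|_\phi .$$
Hence $\|f\|_\phi\ge\lambda^{3/2}/(9\sqrt A)\ge4/(A\sqrt\lambda)$, by the choice of $A$. Now (12) yields $E_0[\phi\,\partial_af]\ge\frac14\|f\|_\phi^2-|r_l|$. Averaging over $l$ proves the last estimate when $\epsilon$ is small. ∎

### 3.4. A random power iteration

Draw $k$ indices $n_1,\dots,n_k$ independently and uniformly. On the range of $\Pi$, define the linear map
$$\mathbf Te=\frac1k\sum_{i=1}^k\Pi\,\nabla f_e(y_{n_i}). \tag{13}$$
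Fix an orthonormal basis of this range. Start from a basis vector $e_0$ and iterate $e_{t+1}=\mathbf Te_t$ for $r=\lceil\log_2(2\sqrt d)\rceil$ steps, with fresh indices at each step.

**Lemma 3:** For some basis vector, with probability at least $(2d)^{-C_*}$, one of the normalized iterates is within $C\epsilon$ of $\pm b/\|b\|$.

**Proof:** Suppose first that the indices are drawn with probabilities proportional to $\phi(w^Ty_n)$. Write $\tilde E$ for this expectation. By (5), $\hat E\phi\in[\lambda/2,2/\lambda]$, and the estimates (10) hold with $\tilde E[\,\cdot\,]$ in place of $E_0[\phi\,\cdot\,]$.

Put $g=\tilde E\nabla f_a$ and $\gamma=a^Tg\in[c,C]$. For a unit vector $e$ in the range of $\Pi$ with tangential part $u$, we have $e^Tg=\gamma\,b^Te+u^Tg$. Hence $\|\Pi g-\gamma b\|\le C\epsilon$. Moreover, $f_e=(b^Te)f_a+f_u$, and the average of $k$ samples of $\nabla f_a$ has variance at most $C/k\le C\epsilon^2$. It follows that
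$$\frac{\mathbf T}{\gamma\|b\|^2}=\hat b\hat b^T+\Delta,\qquad\tilde E\|\Delta e\|^2\le\eta^2\|e\|^2,$$
where $\hat b=b/\|b\|$ and $\eta=C\epsilon<1/8$. Rescaling does not affect directions, so we analyze this rescaled map. Let $\bar{\mathbf T}$ be its mean.

The map $\bar{\mathbf T}$ preserves the cone $|\hat b^Te|\ge\|e\|/2$, and there it multiplies $|\hat b^Te|$ by at least $3/4$. Thus $\|\bar{\mathbf T}^r\|\ge(3/4)^r$. For some basis vector, independence of the steps gives
$$\tilde E\|e_r\|\ge\|\bar{\mathbf T}^re_0\|\ge(3/4)^r/\sqrt d\ge2\,(3/8)^r .$$

Let $G$ be the event that $|\hat b^Te_t|>\|e_t\|/4$ for some $t<r$. Until this happens, each step multiplies the expected norm by at most $1/4+\eta$. Therefore $\tilde E[\|e_r\|1_{G^c}]\le(3/8)^r$, and so $\tilde E[\|e_r\|1_G]\ge(3/8)^r$. Since $\tilde E\|e_r\|^2\le(9/8)^{2r}$, the Cauchy–Schwarz inequality shows that $G$ has probability at least $9^{-r}$.

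At the first such $t$, with conditional probability at least $3/4$,
$$\|\Delta e_t\|\le2\eta\|e_t\|\le8\eta\,|\hat b^Te_t| .$$
The normalized $e_{t+1}$ is then within $16\eta$ of $\pm\hat b$.

Finally, the weighted probability of any index is at most $4k/\lambda$ times its uniform probability. Under uniform sampling, success therefore has probability at least $\frac34\,9^{-r}(\lambda/4k)^{kr}\ge(2d)^{-C_*}$. ∎

Repeating $(2d)^{C_*}\log(2/\delta)$ times gives a successful unit vector $e$, except with probability $\delta/2$. For some $\beta\in\epsilon\mathbb Z\cap[-2,2]$, we then have $\|\beta e-\Pi w\|\le C\epsilon$. The convex set
$$\mathcal K=\{v:\ \|v\|\le2,\ |v^Ty_n|\le1+\nu\text{ for all }n\}$$
contains $w$. Let $\hat v$ minimize $\|\Pi v-\beta e\|$ over $\mathcal K$. By (9),
$$|a^T\hat v-1|\le\|a\|\,\|\Pi(\hat v-w)\|+4\epsilon\le C\epsilon\le\theta/4 .$$
This is the last requirement on $\epsilon$.

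### 3.5. Refinement

For $\|v\|\le6$, call $v$ *$(\alpha,\chi)$-bounded* if
$$\hat E\big(|v^Ty|-1-\alpha\big)_+\le\chi . \tag{14}$$
The next lemma is a finite-record form of the additivity of ranges.

**Lemma 4:** Suppose that $v$ is $(\alpha,\chi)$-bounded, with $\kappa\le\chi\le1$. Then
$$X_v=\big(|a^Tv|+|v^Tx|-1-\alpha\big)_+ \tag{15}$$
satisfies $EX_v\le C\sqrt\chi$ and $\hat EX_v\le C\sqrt\chi$.

**Proof:** Given $x$, choose the endpoint at which $(a^Tv)s$ and $v^Tx$ have the same sign. With conditional probability at least $\lambda\sqrt\chi$, the source is within $\sqrt\chi$ of it. On that event, the integrand of (14) is at least $X_v-C\sqrt\chi$. Hence $\lambda\sqrt\chi\,E(X_v-C\sqrt\chi)_+\le2\chi$. The empirical bound follows from Section 3.1. ∎

For $v\in\mathcal K$ we use $\alpha=\nu$ and $\chi=\kappa$. Since $X_v\le CR^2$, a small $\kappa$ gives $\hat EX_v^2\le\nu^2$. From $|v^Ty-s|\le|1-a^Tv|+|v^Tx|$ and (15),
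$$|v^Ty-s|\le2(1-a^Tv)_++\nu+X_v . \tag{16}$$
In particular, $|\hat v^Ty-s|\le\theta+X_{\hat v}$. Define the weights
$$\psi_\pm=\frac1{\theta+(1\mp\hat v^Ty)_+}, \tag{17}$$
and let $v^*$ minimize over $\mathcal K$ the affine function
$$F(v)=\hat E\big[\psi_+(1-v^Ty)+\psi_-(1+v^Ty)\big]. \tag{18}$$

To analyze $F$, clip $\hat v^Ty$ to $[s-\theta,s+\theta]$ in (17), and call the resulting weights $\psi^\circ_\pm$. They differ from $\psi_\pm$ by at most $X_{\hat v}/\theta^2$, and
$$1\mp s\le1/\psi_\pm^\circ\le1\mp s+2\theta .$$
Consequently,
$$c_0:=\sum_\pm E[\psi^\circ_\pm(1\mp s)]\le2,\qquad2=\lambda\log(1/\theta)\le E[\psi_\pm^\circ\,|\,x]\le1/\theta .$$

For $v\in\mathcal K$ with gain $t$, we can now write
$$F(v)=tc_0+\sum_\pm E\big[\psi_\pm^\circ\,(1-t\mp v^Tx)\big]+O(\nu).$$
The two factors $1-t\mp v^Tx$ depend only on $x$. Each is at least $-\nu-X_v$, and their sum is $2(1-t)$. Thus $F(v)\ge tc_0+4(1-t)-C\nu$, while $F(w)\le c_0+C\nu$. Since $F(v^*)\le F(w)$ and $c_0\le2$, there is a constant $C_0=C_0(\lambda)$ such that
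$$a^Tv^*\ge1-C_0\nu,\qquad|v^{*T}y-s|\le C_0\nu+X_{v^*}. \tag{19}$$
So $v^*$ has the accuracy required in (a).

### 3.6. Pruning

List the refined filters from all trials, together with their negatives. Let $\operatorname{dist}(v,v')$ be the root mean square difference of two outputs on the record, and put $C_1=7C_0+10$. Delete $v$ if the unpruned list contains a $v'$ for which
$$\vartheta=\frac{C_1\nu}{\operatorname{dist}(v,v')}\le1\quad\text{and}\quad v+\vartheta(v-v')\text{ is }\big((C_0+2)\nu,\ \kappa^{1/3}\big)\text{-bounded}. \tag{20}$$

*The filter $v^*$ survives.* Suppose that (20) holds for $v=v^*$. By Lemma 4, the extrapolated filter has gain at most $1+(C_0+3)\nu$. By (19), its gain is at least $1+\vartheta(1-a^Tv')-2C_0\nu$. Hence $\vartheta(1-a^Tv')_+\le(3C_0+3)\nu$. By (16) and (19),
$$C_1\nu=\vartheta\operatorname{dist}(v^*,v')\le2\vartheta(1-a^Tv')_++(C_0+3)\nu\le(7C_0+9)\nu,$$
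which is a contradiction. This proves (a).

*Every survivor satisfies (b).* By symmetry, let $v$ have gain $t\ge0$. Take $v'=v^*$ and suppose that $\vartheta\le\min(1,t)$. The extrapolated output is
$$(v^Ty-\vartheta s)+\vartheta\,v^Ty+\vartheta(s-v^{*T}y).$$
In absolute value, these three terms are at most $1+\nu-\vartheta+X_v$, $\vartheta+\nu$ and $C_0\nu+X_{v^*}$. Since $C\sqrt\kappa\le\kappa^{1/3}$, the filter $v$ would be deleted. Every survivor therefore satisfies
$$\min(1,t)\operatorname{dist}(v,v^*)\le C_1\nu .$$
If $t\ge1/2$, then $v$ is within $2C_1\nu$ of $v^*$. If $t<1/2$, then (4) gives $\operatorname{dist}(v,v^*)\ge c$, so $t\le C\nu$. This proves (b). The running time is verified at the start of Section 4. ∎

## 4. IMPLEMENTATION AND CONVOLUTIVE SEPARATION

The algorithm has five steps.

1. Whiten the windows with $\Sigma$.
2. At each of the $Q$ scales, compute $\Pi$ and the linear map $u\mapsto f_u$ from (6).
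3. At each scale, repeat the iteration (13) from every basis vector.
4. For each normalized nonzero iterate and each grid value $\beta$, compute $\hat v$ and then minimize (18).
5. Prune by (20) and undo the whitening.

Step 2 solves linear systems of size $(2d)^{C_*}$. Steps 3–5 handle $(2d)^{C_*}\log(2/\delta)$ candidates. The two minimizations in Step 4 need only return feasible points that are optimal within $\nu$. The set $\mathcal K$ lies between balls of radii $R^{-2}$ and $2$, so the ellipsoid method finds such points in polynomial time [20].

We now return to the model of [3]. There are $p$ bounded sources and $q$ mixtures,
$$\boldsymbol y(t)=\sum_{l=0}^{L-1}\boldsymbol H(l)\,\boldsymbol s(t-l).$$
We assume that an FIR equalizer of order $M-1$ exists, with overall response $\operatorname{diag}(z^{-d_1},\dots,z^{-d_p})$. The sources are normalized to $[-1,1]$, which adds a constant offset to the mixtures.

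**Theorem 2:** Fix $\lambda,\omega$. In this noiseless FIR equalizable model, suppose that each source sample has a regular density given all the other source samples. Let $p,L,M$ be known and $0<\varepsilon,\delta<1$. From one record of length
$$\big(p(L+M)/\varepsilon\big)^{C}\log(2/\delta),\qquad C=C(\lambda,\omega),$$
an algorithm computes an FIR separator of order $L+M-1$, in time polynomial in $q$ and the record length. With probability at least $1-\delta$, its overall response differs from a perfect response
$$\operatorname{diag}(\pm z^{-d_1'},\dots,\pm z^{-d_p'})\,\boldsymbol P$$
by at most $\varepsilon$ in the $\ell_1$ norm of each row. Here $\boldsymbol P$ is a permutation matrix.

**Proof:** Put $B=L+M$ and $m=6pB$. Cut time into blocks of length $6B$. In each block, number the last $5B$ times by $1,\dots,5B$, and let their mixture samples form the window. The window is an affine function of the vector $\mathbf s\in[-1,1]^m$ of source samples in the block.

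Let $h=h_0+\mathbf h^T\mathbf s$ be any affine function. Under the reference law of Section 3.1, the conditional variance bound gives $\mathbf h_j^2\le C\,Eh^2$ for every $j$. Also, $|h_0|\le E|h|+\|\mathbf h\|_1$. By concentration of the second moments, each half of the record satisfies
$$|h_0|+\|\mathbf h\|_1\le Cm\,(\hat Eh^2)^{1/2} \tag{21}$$
for all $h$, except with total probability $\delta/2$.

*Removing the channel conditioning.* Orthonormalize the window coordinates on the first half, dropping combinations that vanish. By (21), these combinations vanish identically, and the new windows have $d\le m+1$ and $\|y_n\|\le Cm^2$ throughout the record. A filter that outputs a source sample has norm at most $1$.

Call a source sample *inner* if its time lies in $(M,4B]$. Since $0\le d_i<B$, the equalizer recovers every inner sample from the window. Conditionally on the first half, each inner position therefore satisfies (A1) and (A2) on the second half, with $R=Cm^2$. Run the algorithm once, with $\nu=c\varepsilon/m$ for a small $c=c(\lambda,\omega)$ and failure probability $\delta/(2m)$. By a union bound, Theorem 1 holds for all inner positions together.

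*Selecting pure filters.* Call a filter *central* if it uses only the constant and the times $2B+1,\dots,3B$. Fit a central filter to each listed output by least squares. Retain the fit if its root mean square residual is at most $C\nu$ and its output variance is at least $\lambda/2$.

The sample $s_i(3B-d_i)$ is the output of a central filter. By (a), some retained filter therefore recovers source $i$.

Conversely, a central filter involves only inner samples. If the listed filter had gain at most $C\nu$ on all of them, (21) would bound the variance of its fit by $(Cm\nu)^2<\lambda/2$. By (b) and (21), each retained filter is thus within $Cm\nu\le\varepsilon$, in $\ell_1$, of one signed source sample. The time of this sample lies in $(B,3B]$.

*Removing duplicates.* Two retained filters for the same source can be aligned by shifting each by at most $B$. On the other hand, distinct source samples have mean square difference at least $2\lambda/3-o(1)$, for either sign. Hence two filters recover the same source exactly when some such shifts have mean square difference below $\lambda/2$, up to sign. Keep one filter from each of the $p$ classes. ∎

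## 5. EXAMPLES AND CONCLUSION

The assumptions allow strong dependence.

- **An unmodeled interferer.** In Theorem 1 one may take $\rho(s|x)=(1+\xi(x)s)/2$, where $\xi$ is any measurable function with $|\xi|\le1/2$. The bounded interference may have any law, provided that a receiver as in (A2) exists.
- **Space-time Gibbs fields.** Suppose that the joint density of the source record is proportional to $e^{-U}$, and that every partial derivative of $U$ is bounded by a constant $\Lambda$. Then Theorem 2 applies with $\lambda=e^{-2\Lambda}/2$ and a linear $\omega$. The interactions may have any order and any range.
- **Nearly singular covariance.** The choice $U=\sum_t|\sum_is_i(t)|$ has $\Lambda=1$. The sum of the sources then has variance at most $2$, so their covariance has an eigenvalue at most $2/p$. The exponent in Theorem 2 is unaffected.

The results have limits. The exponents produced by the proof are very large, so the algorithm establishes tractability and is not a practical receiver. We do not analyze the gradient iteration of [3]. Condition (2) excludes finite-alphabet targets and the Copula-t sources simulated there, although both may occur in the interference. We do not know whether continuity at the endpoint can be dropped.

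In summary, a linearly recoverable bounded source with a regular conditional density can be listed in polynomial time without a model for the rest of the mixture. When all sources are of this kind, the noiseless FIR equalizable BCA problem is solvable in polynomial time from one record.
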